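# Minimax Estimation of Exposure-Time Effects in the Stepped Wedge Design under Unknown Correlation and Cluster-Specific Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric efficiency bound for a stepped wedge design (SWD) is attained when the time trend and covariance of every cluster are correctly specified. We ask what precision can be guaranteed when neither is known. The target is a weighted sum $\theta=\sum_{s\le h}c_s\delta_s$ of unrestricted exposure-time effects. There are $N$ independent clusters, and in each period the between-cluster variance is at most $\sigma^2$ for control outcomes and $\tau^2$ for treatment effects. For the standard design with $S$ equally sized sequences, we show that the minimax mean squared error over all estimators is
$$\{1+o(1)\}\,(\sigma\|\Gamma_c\|+\tau\|c\|_1)^2/N\qquad\text{as }h/S\to0,$$
uniformly in the weights, where $\Gamma_c$ is their Hankel matrix. The lower bound holds in finite samples for every one-way rollout, including response-adaptive ones. The upper bound comes from an explicit, exactly unbiased estimator that needs no variance parameter and has a finite-sample guarantee for every $h<S$. For long time averages with $\tau=0$ and $h/S\to0$, a parallel trial needs asymptotically at least $\pi^2$ times as many clusters for the same guarantee. We also characterize the weighted averages, over horizons bounded away from the trial length, that can be estimated faster than $N^{-1/2}$.

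## 1 Introduction

In a stepped wedge design (SWD), clusters adopt an intervention at randomized times and keep it for the rest of the study (Hussey and Hughes, 2007). The effect may build up or wear off, so a natural target is a summary of the effect curve over exposure time, such as its average over the first few periods (Kenny et al., 2022).

Xia et al. (2025) showed that such targets can be estimated under a model for the treatment contrast alone, extending Hughes et al. (2020). Their estimator is consistent under cluster-specific time trends for any working covariance, and it is efficient when the trends and covariances are correctly specified. Three questions follow. First, each cluster supplies one trajectory, so its own trend cannot be learned, and there may be more periods than clusters. How much precision is guaranteed in that case? Second, which analysis provides the guarantee? Third, could another rollout provide a better one?

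Precision calculations for exposure-time effects usually take an outcome model as given (Kenny et al., 2022; Xiong et al., 2024; Halkiewicz and Alexeev, 2026). Methods that learn the dependence from the data are justified with a fixed number of periods (Roth and Sant'Anna, 2023; Lyu and Wang, 2026). Basse et al. (2023), building on Wu (1981) and Li (1983), find minimax allocations for temporal experiments, with the estimators fixed to be differences in means.

Mathematically, the closest work is the prediction game of Grenander (1957); see Moklyachuk (2015, Section 3) for discrete time. There, a linear functional of the future of a stationary series with known mean is predicted from its infinite past. The worst-case error is a Hankel norm, and a moving average is least favourable. A trial differs in that its outcomes need not be stationary, the secular trend is unknown, and the comparison clusters themselves become treated.

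In this paper, we show that a long randomized rollout overcomes these differences at no first-order cost. We first prove that the largest value of the bound of Xia et al. over our model is exactly the finite-sample minimax risk (Theorem 1). Our main result evaluates this risk when the horizon of the estimand is short relative to the rollout. It gives a lower bound for all adaptive rollouts (Theorem 2) and a matching estimator for the standard one (Theorem 3). The estimator combines the filter of Nehari (1957) with orthogonal contrasts between each sequence and all later sequences.

We then give confidence intervals and evaluate the risk for common estimands. Finally, we compare it analytically with exchangeable working correlations and with parallel trials. Proofs are in the Supplementary Materials.

## 2 Method

### 2.1 Exposure-Time Contrast Model

Consider $N$ clusters observed in periods $j=0,\dots,S$, with $S\ge2$. Cluster $i$ is treated from period $R_i$ onward. In the *standard design*, $N=kS$, and a uniformly random permutation assigns $k\ge1$ clusters to each crossover time $r=1,\dots,S$.

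Let $U_{ij}$ be the mean outcome of cluster $i$ in period $j$ without treatment, and let $Y_{ij}(r)$ be its mean outcome under crossover time $r$. We observe $R_i$ and $Y_{ij}=Y_{ij}(R_i)$. Write
$$Y_{ij}(r)=U_{ij}+\delta_{j-r+1}+D_{ij}(r),\qquad E\{D_{ij}(r)\}=0,\tag{1}$$
where $\delta_s=0$ for $s\le0$ and $D_{ij}(r)=0$ for $j<r$. This is the contrast model of Xia et al. with exposure-time indicators, applied to cluster-period means. Potential outcomes are independent across clusters and independent of the randomization. They need not be identically distributed. In particular, the trends $m_i=E(U_i)$ and the cluster-period sizes may differ.

Some bound on scale is needed for the worst-case risk to be finite. Let $\operatorname{sv}$ denote the sample variance across the $N$ clusters, with divisor $N-1$. For $\sigma>0$ and $\tau\ge0$, let $\mathcal P(\sigma,\tau)$ contain all laws satisfying (1) and
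$$E\operatorname{sv}(U_{\cdot j})\le\sigma^2,\qquad E\operatorname{sv}\{D_{\cdot j}(r)\}\le\tau^2\qquad\text{for all }j,r.\tag{2}$$
Each condition concerns a single period. The effect curve, the common trend, the dependence over time, and the dependence between $U$ and $D$ are unrestricted. When $\tau=0$, all clusters share one effect curve.

For a nonzero weight vector $c=(c_1,\dots,c_h)$ with $h\le S$, extended by zeros, define
$$\theta=\sum_{s=1}^hc_s\delta_s,\qquad \mathcal R(c)=\inf_{\hat\theta}\ \sup_{\mathcal P(\sigma,\tau)}E(\hat\theta-\theta)^2 .$$
The infimum is over all estimators in the standard design.

### 2.2 Minimax Theory and Estimation

Define $G_r$ by $(G_r\delta)_j=\delta_{j-r+1}$, and let $\bar Y_r$ be the average trajectory in sequence $r$. Let $\mathcal A$ be the set of matrices $A$ whose rows $a_r^T$ satisfy
$$\sum_ra_r=0,\qquad \sum_rG_r^Ta_r=c.$$
Let $\Xi$ be the expected sample covariance matrix of the stacked vectors $(U_i,D_i(1),\dots,D_i(S))$, with the structural zeros omitted. It ranges over the set $\mathcal X$ of positive semidefinite matrices whose diagonals obey (2). The expected sample covariances $\Omega$ of $U_i$ and $\Sigma_r$ of $Y_i(r)$ are linear functions of $\Xi$.

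**Lemma 1.** *In the standard design, for $A\in\mathcal A$, the estimator $\sum_ra_r^T\bar Y_r$ is unbiased for $\theta$ and has variance $k^{-1}\sum_ra_r^T\Sigma_ra_r$.*

Thus permutation makes differences between cluster trends act exactly like additional covariance.

With positive definite working precision matrices $W_r$, the estimator of Xia et al. is
$$\tilde\theta_W=c^T\Big(\sum_rL_r^TW_rL_r\Big)^{-1}\sum_rL_r^TW_r\bar Y_r,\qquad L_r=G_r-\Big(\sum_tW_t\Big)^{-1}\sum_tW_tG_t.\tag{3}$$
Any common working trend cancels from (3). For identically distributed clusters with nonsingular $\Sigma_r$, their efficiency bound is $\mathcal B(\Xi)=c^T(k\sum_rL_r^TW_rL_r)^{-1}c$, evaluated at $W_r=\Sigma_r^{-1}$.

**Theorem 1.** *For every $S\ge2$ and $k\ge1$,*
$$\mathcal R(c)=\sup_\Xi\mathcal B(\Xi)=\inf_W\ \sup_{\mathcal P(\sigma,\tau)}E(\tilde\theta_W-\theta)^2,$$
*where the first supremum is over $\Xi\in\mathcal X$ with all $\Sigma_r$ nonsingular.*

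Nonlinear or biased estimators therefore cannot improve on the best guarantee available from (3). To evaluate this guarantee, introduce the Hankel matrix
$$\Gamma_c=(c_{a+l+1})_{a,l=0}^{h-1}=\begin{pmatrix}c_1&c_2&\cdots&c_h\\c_2&c_3&\cdots&0\\\vdots&\vdots&&\vdots\\c_h&0&\cdots&0\end{pmatrix},$$
with spectral norm $\|\Gamma_c\|$. We call $p=(p_0,\dots,p_{h-1})$ a *leading eigenvector* if it is a unit eigenvector whose eigenvalue $\lambda$ has the largest modulus.

**Theorem 2.** *Consider any rollout of $N$ clusters over finitely many periods, in which treatment is never withdrawn. Crossovers may be chosen using all earlier outcomes and independent random numbers, and clusters may remain untreated. Every estimator satisfies*
$$\sup_{\mathcal P(\sigma,\tau)}E(\hat\theta-\theta)^2\ \ge\ \frac{(\sigma\|\Gamma_c\|+\tau\|c\|_1)^2}{N}.$$
*In the standard design with $\tau=0$, any leading eigenvector $p$ of $\Gamma_c$ gives the refinement*
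$$N\mathcal R(c)\ge\frac{\sigma^2\|\Gamma_c\|^2}{1-S^{-1}\sum_l l\,p_l^2}.\tag{4}$$

The proof uses a submodel in which control outcomes are stationary and have known mean. We now construct an estimator that nearly attains the bound without either advantage. Assume $h<S$.

*Step 1: correct the weights.* For $r=1,\dots,S-h$, put
$$w_r=\Big(\frac{S-r}{S-r+1}\Big)^{1/2},\qquad \alpha=\sum_{r=1}^{S-h}w_r,\qquad \beta=\sum_{r=1}^{S-h}\frac{w_r}{S-r}.$$
Find $b=(b_1,\dots,b_h)$ by solving, backward from $s=h$,
$$\alpha b_s-\beta\sum_{t>s}b_t=c_s.\tag{5}$$

*Step 2: extend the weights to the periods before crossover.* Let $p$ be a leading eigenvector of $\Gamma_b$ with eigenvalue $\lambda$, and write $p(z)=\sum_lp_lz^l$. Define $\varphi_s$ by the Fourier expansion
$$\sum_{s\in\mathbb Z}\varphi_sz^{s-1}=\lambda\,\frac{p(z)}{p(1/z)},\qquad |z|=1.\tag{6}$$
These coefficients are real, equal $b_s$ for $1\le s\le h$, and vanish for $s>h$ (Supplementary Lemma 2).

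*Step 3: compare each sequence with all later ones.* Let $\bar Y_{>r}$ be the average trajectory of the clusters with $R_i>r$, and set
$$\hat\theta_H=\sum_{r=1}^{S-h}w_r\sum_{j=0}^{S}\varphi_{j-r+1}\,(\bar Y_{r,j}-\bar Y_{>r,j}).\tag{7}$$

**Theorem 3.** *In the standard design with $x=h/S<1$, the estimator $\hat\theta_H$ is unbiased for $\theta$. For all $\sigma$ and $\tau$,*
$$\sup_{\mathcal P(\sigma,\tau)}E(\hat\theta_H-\theta)^2\le\kappa(x)^2\,\frac{(\sigma\|\Gamma_c\|+\tau\|c\|_1)^2}{N},$$
*where*
$$\kappa(x)=\frac{x^{-x/(1-x)}}{1-x}\{1+3x\log(1/x)\}^{1/2}\le\frac4{1-x}.$$
*Consequently, as $h/S\to0$, uniformly in $c$, $k$, $\sigma$ and $\tau$,*
$$\mathcal R(c)=\Big\{1+O\Big(\frac hS\log\frac Sh\Big)\Big\}\frac{(\sigma\|\Gamma_c\|+\tau\|c\|_1)^2}{N}.\tag{8}$$

By Theorem 2, the standard design analysed with (7) is asymptotically minimax in this regime over rollouts and estimators jointly. This includes trials with one cluster per sequence.

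Each step addresses one difficulty. The contrasts in Step 3 are Helmert contrasts. They remove the common trend, and their orthonormality prevents the reuse of comparison clusters from inflating the contribution of the control outcomes. The filter in Step 2 has the same gain at every frequency. Randomization averages its squared output over crossover times, which takes the place of stationarity. Finally, unlike a not-yet-treated comparison group (Callaway and Sant'Anna, 2021), the group in Step 3 keeps its members after they cross over. This preserves orthogonality, and Step 1 removes the resulting bias exactly.

### 2.3 Inference

Write $\hat\theta_H=\sum_ra_r^T\bar Y_r$. When $k\ge2$, let $\hat\Sigma_r$ be the sample covariance of the trajectories in sequence $r$, and put
$$\hat V=k^{-1}\sum_ra_r^T\hat\Sigma_ra_r.$$
No covariance matrix is inverted, so two clusters per sequence suffice.

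**Theorem 4.** *In the standard design with $k\ge2$ and $h<S$, $\hat V$ is unbiased for $\operatorname{Var}(\hat\theta_H)$. Suppose also that $c$ is fixed, $S\to\infty$, all potential outcomes are uniformly bounded, and $\liminf N\operatorname{Var}(\hat\theta_H)>0$. Then $(\hat\theta_H-\theta)/\hat V^{1/2}$ converges in distribution to the standard normal.*

### 2.4 Choosing a Summary of the Effect Curve

For a weighted average, $c\ge0$ and $\|c\|_1=1$. The weights then enter the leading term of (8) only through $\|\Gamma_c\|$.

#### 2.4.1 Common estimands

**Proposition 1.**

*(a) For the single effect $\delta_h$, $\|\Gamma_c\|=1$.*

*(b) For the time average $c_s=1/h$,*
$$\|\Gamma_c\|=\Big\{2h\sin\frac{\pi}{4h+2}\Big\}^{-1}\longrightarrow\frac2\pi\qquad(h\to\infty).$$

*(c) For discounted weights $c_s=(1-\rho)\rho^{s-1}$, $s\le h$, with $0<\rho<1$, the norm $\|\Gamma_c\|$ is within $\rho^h$ of $1/(1+\rho)$.*

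The least favourable correlation thus depends on the estimand. In case (c), the moving average used to prove Theorem 2 tends, as $h\to\infty$, to an autoregression whose decay rate is the discount factor $\rho$. Without the correction in Step 1, the limiting filter is simple: it subtracts $\rho/(1+\rho)$ times the last untreated outcome from the discounted average.

The condition $h/S\to0$ in (8) cannot be dropped. In case (b), if $\tau=0$, $S\to\infty$ and $h/S\to x>0$, the denominator in (4) tends to $1-(1/2-2/\pi^2)x<1$.

#### 2.4.2 Averages estimable faster than root-$N$

Let $\Delta(c)=\max_{i\ge0}\sum_{2^i\le s<2^{i+1}}c_s$ be the largest weight placed on one dyadic range of exposure times. Put
$$v_l=4^{-l}\binom{2l}{l},\qquad \Lambda_h=\sum_{l<h}v_l^2\sim\pi^{-1}\log h.$$

**Proposition 2.** *Consider weighted averages in the standard design, with $\sigma$ and $\tau$ fixed.*

*(a) Along any sequence of trials and weights with $\limsup h/S<1$, we have $N\mathcal R(c)\to0$ if and only if $\tau=0$ and $\Delta(c)\to0$.*

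*(b) For a given $h$, the smallest value of $\|\Gamma_c\|$ is $1/\Lambda_h$, attained by $c_s\propto v_{h-s}/(2s-1)$. Hence $\inf_cN\mathcal R(c)\sim(\sigma/\Lambda_h+\tau)^2$ as $h/S\to0$.*

The uniform average always has $\Delta(c)\ge1/3$, so averaging over more exposure times does not improve its rate. A faster rate requires spreading the weight over many scales of exposure time.

The matrix facts behind Proposition 2 are classical. Part (a) uses the argument of Paley (1933), and $\Lambda_h$ is the constant of Landau (1913). The sequence $v_l$ also underlies the square-root factorization used in private counting (Fichtenberger et al., 2023).

## 3 Comparison with Standard Approaches

### 3.1 Setting 1: Exchangeable working correlation

**Proposition 3.** *Fix a weighted average $c$ and let $S\to\infty$ in the standard design. Let $\tilde\theta_W$ use a common independence or exchangeable working correlation, with a nonrandom parameter that may depend on $S$. Then*
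$$\liminf\ N\sup_{\mathcal P(\sigma,0)}E(\tilde\theta_W-\theta)^2\ge\sigma^2.$$

These analyses therefore exceed the minimax risk by a factor of at least $\|\Gamma_c\|^{-2}$ in the limit. As $h$ grows, this factor tends to $\pi^2/4$ for time averages. It is unbounded for the weights in Proposition 2(b).

### 3.2 Setting 2: Parallel design

**Proposition 4.** *Suppose a completely randomized group of $N_1$ clusters crosses over at one fixed time, and the other $N-N_1$ are never treated. For any $0<N_1<N$ and any numbers of baseline and follow-up periods, every estimator has worst-case risk over $\mathcal P(\sigma,\tau)$ at least $(2\sigma+\tau)^2\|c\|_1^2/N$.*

Table 1 collects the constants. For long time averages with $\tau=0$, the ratio of the parallel bound to the stepped wedge risk tends to $\pi^2$.

**Table 1.** Worst-case mean squared error in units of $\sigma^2/N$, for $\tau=0$ and $S\to\infty$. The first two rows are lower bounds valid for every weighted average.

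| Design and analysis | $h=1$ | $2$ | $4$ | $12$ | $h\to\infty$ |
|---|---|---|---|---|---|
| Parallel, any estimator | 4 | 4 | 4 | 4 | 4 |
| SWD, exchangeable working correlation | 1 | 1 | 1 | 1 | 1 |
| SWD, estimator (7), time average | 1 | 0.655 | 0.518 | 0.440 | $4/\pi^2$ |
| SWD, estimator (7), weights of Proposition 2(b) | 1 | 0.640 | 0.451 | 0.292 | 0 |

## 4 Discussion

For a horizon that is short relative to the rollout, (8) gives a sharp precision guarantee from two single-period variances, with no autocorrelation parameter. The two variances enter differently. Control outcomes do not respond to the crossover time, so randomization reduces their coefficient to $\|\Gamma_c\|$. Effect heterogeneity can be aligned with crossover and keeps the full coefficient $\|c\|_1$.

The results have limitations. When $h$ is comparable to $S$, as in many trials with few steps, Theorem 3 is sharp only up to the factor $\kappa^2$, and it does not cover $h=S$. Theorem 1 remains exact in these cases, but we have no closed form for its value. The lower bounds use Gaussian laws, so known outcome bounds or known variance components may permit smaller risk. Section 3 compares worst cases at equal numbers of clusters and ignores the cost of a long rollout. At a favourable covariance, a correctly specified analysis can be much more precise than (7).

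## Supplementary Materials

### S1 Proof of Lemma 1

Put $\tilde m_i=m_i-N^{-1}\sum_lm_l$ and $e_i(r)=Y_i(r)-EY_i(r)$. The constraints defining $\mathcal A$ give
$$\sum_ra_r^T\bar Y_r-\theta=k^{-1}\sum_ia_{R_i}^T\tilde m_i+k^{-1}\sum_ia_{R_i}^Te_i(R_i).$$
The first term has mean zero because $Ea_{R_i}=0$. The second has mean zero given the assignment, so the two are uncorrelated.

Let $K=S^{-1}\sum_ra_ra_r^T$. Since $\sum_ia_{R_i}=0$, we have $E(a_{R_i}a_{R_l}^T)=-K/(N-1)$ for $i\ne l$. The first term thus has variance $k^{-2}N(N-1)^{-1}\sum_i\tilde m_i^TK\tilde m_i$. Adding the variance of the second term gives
$$k^{-1}\sum_ra_r^T\Big[\frac1{N-1}\sum_i\tilde m_i\tilde m_i^T+\frac1N\sum_i\operatorname{Cov}\{Y_i(r)\}\Big]a_r.$$
By independence across clusters, the bracket equals $\Sigma_r$. ∎

### S2 Proof of Theorem 1

We combine Lemma 1 with a standard saddle-point argument. The regression $E\bar Y_r=m+G_r\delta$ has full rank, since $G_1\delta=G_2\delta$ forces $\delta=0$. Eliminating $m$ from its normal equations shows that (3) is generalized least squares. Its weights are therefore the unique minimizer of $\sum_ra_r^TW_r^{-1}a_r$ over $\mathcal A$.

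Fix $\Xi\in\mathcal X$ with all $\Sigma_r$ nonsingular. Independent Gaussian clusters with covariance $\Xi$ and arbitrary $(m,\delta)$ form a submodel of $\mathcal P(\sigma,\tau)$. Given the assignment, this is a Gaussian linear model with known covariance. Its minimax risk for $\theta$ is the generalized least squares variance $\mathcal B(\Xi)$, by the usual limit of normal priors. Hence
$$\sup_\Xi\mathcal B(\Xi)\le\mathcal R(c)\le\inf_W\sup_{\mathcal P(\sigma,\tau)}E(\tilde\theta_W-\theta)^2.$$

For the reverse inequality, take $\epsilon>0$ and set
$$Q_\epsilon(A,\Xi)=k^{-1}\sum_ra_r^T\{\Sigma_r(\Xi)+\epsilon I\}a_r.$$
This function is convex in $A$, coercive uniformly in $\Xi$, and affine in $\Xi$ on the compact convex set $\mathcal X$. It therefore has a saddle point $(A_\epsilon,\Xi_\epsilon)$ on $\mathcal A\times\mathcal X$. The matrix $A_\epsilon$ gives (3) with $W_r=\{\Sigma_r(\Xi_\epsilon)+\epsilon I\}^{-1}$. By Lemma 1, its worst-case risk is at most $Q_\epsilon(A_\epsilon,\Xi_\epsilon)$.

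Add $\epsilon I$ to the $U$-block of $\Xi_\epsilon$, and divide the whole matrix by $1+\epsilon/\sigma^2$. The result $\Xi'$ lies in $\mathcal X$, has nonsingular $\Sigma_r$, and satisfies
$$Q_\epsilon(A_\epsilon,\Xi_\epsilon)=(1+\epsilon/\sigma^2)\,\mathcal B(\Xi').$$
Letting $\epsilon\to0$ completes the proof. ∎

### S3 Proof of Theorem 2

Let $p$ be a leading eigenvector of $\Gamma_c$, with eigenvalue $\lambda$, and put $q=\operatorname{sign}(\lambda)p$. Let $\varepsilon_s=\operatorname{sign}(c_s)$, with $\varepsilon_s=0$ outside $1,\dots,h$. With independent standard normal variables $\xi_{ij}$, $j\in\mathbb Z$, define a submodel indexed by $t\in\mathbb R$:
$$U_{ij}=\sigma\sum_ap_a\xi_{i,j-a},\qquad D_{ij}(r)=\tau\varepsilon_{j-r+1}\sum_lq_l\xi_{i,r+l},$$
$$\delta_s=t\Big(\sigma\sum_{a+l=s-1}p_aq_l+\tau\varepsilon_s\Big).$$
The control process is Grenander's moving average. The submodel lies in $\mathcal P(\sigma,\tau)$, and
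$$\theta=t(\sigma p^T\Gamma_cq+\tau\|c\|_1)=t(\sigma\|\Gamma_c\|+\tau\|c\|_1).$$

Code a never-treated cluster as crossing over just after the last period. Fix an assignment $\mathbf r=(r_1,\dots,r_N)$. The array $Y(\mathbf r)$ at parameter $t$ equals the array at parameter $0$ after each $\xi_{i,r_i+l}$ is replaced by $\xi_{i,r_i+l}+tq_l$. This shift has squared length $Nt^2$.

The event that the rollout selects $\mathbf r$ is a function of $Y(\mathbf r)$ and the rollout's random numbers, and this function does not involve $t$. Indeed, by induction over periods, $\mathbf r$ is selected exactly when each decision computed from the earlier entries of $Y(\mathbf r)$ agrees with $\mathbf r$.

Apply the Gaussian change-of-mean formula on this event and sum over $\mathbf r$. For every bounded measurable $f$,
$$E_tf(R,Y)=E_0\big\{f(R,Y)\,e^{tZ-Nt^2/2}\big\},\qquad Z=\sum_i\sum_lq_l\xi_{i,R_i+l}.$$
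Taking $f=1$ shows that $e^{tZ-Nt^2/2}$ is a probability density with respect to the law at $t=0$. The observed data are thus a marginal of an experiment with this likelihood.

Under a centred normal prior for $t$ with variance $\nu$, the posterior variance in that experiment is $(N+1/\nu)^{-1}$. No estimator of $t$ from the observed data has smaller Bayes risk. Letting $\nu\to\infty$ proves the first claim.

If $\tau=0$, innovations after period $S$ do not affect the data and need not be shifted. In the standard design, exactly $kl$ clusters have $R_i+l>S$. The shift therefore has squared length $Nt^2(1-S^{-1}\sum_llp_l^2)$ for every assignment. The same argument gives (4). ∎

### S4 Proof of Theorem 3

We use Nehari's (1957) theorem in the following form. Among bounded functions on the unit circle whose Fourier coefficient at $z^{s-1}$ is $b_s$ for all $s\ge1$, the smallest essential supremum norm is attained and equals $\|\Gamma_b\|$. Here $b_s=0$ for $s>h$.

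The formula for the minimizer is also classical (Adamyan et al., 1968). We include its short proof.

**Lemma 2.** *The minimizer is the function (6). It has real Fourier coefficients and constant modulus $\|\Gamma_b\|$, and $\sum_s|\varphi_s|\le\pi h\|\Gamma_b\|$.*

*Proof.* Let $\varphi$ be a minimizer. The function $\varphi(z)p(1/z)$ has $L^2$ norm at most $|\lambda|$. Its coefficient at $z^a$, for $0\le a<h$, is $(\Gamma_bp)_a=\lambda p_a$. These coefficients already have squared sum $\lambda^2$, so all others vanish. This proves (6). Since $p$ is real, the modulus is constant and the coefficients are real.

The function $f(z)=\lambda^{-1}\sum_s\varphi_sz^{h-s}=z^{h-1}p(1/z)/p(z)$ is rational, analytic in the disc, and of modulus one on the circle. It is therefore a Blaschke product of degree at most $h-1$, and the mean of $|f'|$ on the circle equals its degree. Hardy's inequality, $\sum_{n\ge0}|g_n|/(n+1)\le\pi\|g\|_{H^1}$, applied to $g=f'$ gives $\sum_n|f_n|\le1+\pi(h-1)\le\pi h$. ∎

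**Matrix form.** Let $H$ be the $S\times(S-h)$ matrix whose column $r$ has entry $w_r$ in row $r$, entry $-w_r/(S-r)$ in each later row, and zeros elsewhere. Its columns have zero sum and unit length. They are orthogonal, because each is constant on the support of every later column.

Put $\Phi_{rj}=\varphi_{j-r+1}$ for $1\le r\le S-h$ and $0\le j\le S$. The weight matrix of (7) is $A=H\Phi$. Since $\Phi$ is a section of a convolution operator, $\|\Phi\|\le\|\Gamma_b\|$. Its last column is zero.

**Unbiasedness.** We have $\sum_ra_r=0$. For $r\le S-h$ and $1\le s\le h$, consider period $j=r+s-1$. Sequence $r$ has exposure time $s$. Among the $S-r$ later sequences, one has each of the exposure times $1,\dots,s-1$, and the rest are untreated. In periods $j<r$, all these sequences are untreated. Hence, by (5),
$$\sum_ra_r^TG_r\delta=\sum_sb_s\Big(\alpha\delta_s-\beta\sum_{t<s}\delta_t\Big)=\sum_sc_s\delta_s.$$
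Thus $A\in\mathcal A$, and Lemma 1 applies.

**Size of the corrected weights.** Put $\gamma=\beta/\alpha$, and let $J$ be the shift $(Jc)_s=c_{s+1}$. Equation (5) reads $c=\alpha\{I-\gamma J(I-J)^{-1}\}b$, so
$$b=\alpha^{-1}\Big\{c+\gamma\sum_{l=1}^{h-1}(1+\gamma)^{l-1}J^lc\Big\}.$$
The coefficients in braces are positive and sum to $(1+\gamma)^{h-1}$. The shift does not increase the $\ell^1$ norm. Nor does it increase the Hankel norm, because $\Gamma_{Jc}$ is obtained from $\Gamma_c$ by deleting the first row and appending a zero row. Each of these norms of $b$ is therefore at most $(1+\gamma)^{h-1}/\alpha$ times the same norm of $c$.

Since $\sum_rw_r^{-1}=\alpha+\beta$, the Cauchy–Schwarz inequality gives $1/\alpha\le(1+\gamma)^{1/2}/(S-h)$. Consequently,
$$\log(1+\gamma)\le\frac{\gamma}{(1+\gamma)^{1/2}}\le\frac{\beta}{S-h}.$$
Also,
$$\beta=\sum_{n=h}^{S-1}\{n(n+1)\}^{-1/2}\le(1+1/h)^{1/2}\log(S/h),$$
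which implies $(h-\tfrac12)\beta\le h\log(1/x)$. Together these bounds give
$$\frac{(1+\gamma)^{h-1}}\alpha\le\frac{(1+\gamma)^{h-1/2}}{S-h}\le\frac{x^{-x/(1-x)}}{S-h}.$$
With $\kappa_0=x^{-x/(1-x)}/(1-x)$, we conclude that
$$S\|\Gamma_b\|\le\kappa_0\|\Gamma_c\|,\qquad S\|b\|_1\le\kappa_0\|c\|_1.\tag{9}$$

**Variance.** Let $d_r=\sum_{j\ge r}|A_{rj}|$. The triangle inequality for the seminorm defined by $\Xi$ gives
$$(a_r^T\Sigma_ra_r)^{1/2}\le(a_r^T\Omega a_r)^{1/2}+\tau d_r.$$
By Lemma 1 and Minkowski's inequality,
$$\{N\operatorname{Var}(\hat\theta_H)\}^{1/2}\le\{S\operatorname{tr}(A\Omega A^T)\}^{1/2}+\tau\Big(S\sum_rd_r^2\Big)^{1/2}.\tag{10}$$
Because $H^TH=I$ and $\Phi$ uses at most $S$ periods,
$$\operatorname{tr}(A\Omega A^T)=\operatorname{tr}(\Phi\Omega\Phi^T)\le S\sigma^2\|\Gamma_b\|^2.\tag{11}$$

For the second term of (10), put $u_r=w_r/(S-r)$, and set $u_r=w_r=0$ outside $1,\dots,S-h$. Then
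$$A_{rj}=w_r\varphi_{j-r+1}-\sum_{l\ge1}u_{r-l}\,\varphi_{j-r+l+1}.$$
When $j\ge r$, only entries of $b$ occur, and the terms with $l\ge h$ vanish. Hence $d_r\le\|b\|_1(w_r+y_r)$, where $y_r=\sum_{l=1}^{h-1}u_{r-l}$.

We have $w_r\le1$, and $y_r\le1$ because $u_r\le1/h$. Moreover, $\sum_ry_r\le(h-1)\beta\le h\log(1/x)$. It follows that
$$\sum_rd_r^2\le\|b\|_1^2\sum_r(1+3y_r)\le S\|b\|_1^2\{1+3x\log(1/x)\}.\tag{12}$$

Substituting (9), (11) and (12) into (10) proves the risk bound. The inequalities $x\log(1/x)\le\min(1-x,1/e)$ give $(1-x)\kappa(x)\le e(1+3/e)^{1/2}<4$. Finally, $\kappa(x)=1+O\{x\log(1/x)\}$ as $x\to0$, so (8) follows from Theorem 2. ∎

### S5 Proof of Theorem 4

Given the potential outcomes, sequence $r$ is a simple random sample of the clusters. Thus $E\hat\Sigma_r=\Sigma_r$, and Lemma 1 gives unbiasedness.

For normality we use Chen and Fang (2015, Theorem 1.1). Let $(X_{il})$ be an $N\times N$ array of independent variables whose matrix of means has zero row and column sums. Let $\varpi$ be an independent uniform permutation, and let $V>0$ be the variance of $\sum_iX_{i\varpi(i)}$. Then the standardized sum is within Kolmogorov distance $451\,N^{-1}V^{-3/2}\sum_{i,l}E|X_{il}|^3$ of the standard normal.

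Label the $N$ slots of the design, with slot $l$ in sequence $r(l)$, and take
$$X_{il}=k^{-1}a_{r(l)}^T\{\tilde m_i+e_i(r(l))\}.$$
The means have zero row and column sums, and the permuted sum is $\hat\theta_H-\theta$. Only one entry of each row is used. Replacing the entries by independent copies therefore leaves the law of the sum unchanged.

By Lemma 2 and (9), $\|a_r\|_1\le(1+\beta)\sum_s|\varphi_s|=O(S^{-1}\log S)$. Hence $|X_{il}|\le M$ with $M=O(N^{-1}\log S)$. Since $NV$ is bounded away from zero, the Kolmogorov distance is $O(N^{-1/2}\log^3S)\to0$.

It remains to show that $\hat V/V\to1$ in probability. If $X_l^*$ is the entry selected in slot $l$, then
$$\hat V=\frac1{k-1}\sum_{l<l':\,r(l)=r(l')}(X_l^*-X_{l'}^*)^2.$$
Changing one slot changes $\hat V$ by at most $4M^2$. Reveal the slots in order, each with its cluster and outcome. Two possible revelations at one step can be coupled, by a transposition, so that the completed trials differ in at most two slots. The resulting martingale has increments bounded by $8M^2$. Thus $\operatorname{Var}(\hat V)/V^2=O(N^{-1}\log^4S)\to0$, and Slutsky's theorem completes the proof. ∎

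### S6 Proofs of Propositions 1 and 2

**Proposition 1.** In (a), $\Gamma_c$ is a permutation matrix.

In (b), put $\vartheta=\pi/(4h+2)$. For $0\le a<h$,
$$\sum_{l=0}^{h-1-a}\cos\{(2l+1)\vartheta\}=\frac{\sin\{2(h-a)\vartheta\}}{2\sin\vartheta}=\frac{\cos\{(2a+1)\vartheta\}}{2\sin\vartheta}.$$
So $p_l\propto\cos\{(2l+1)\vartheta\}$ is a positive eigenvector of the nonnegative symmetric matrix $\Gamma_c$, and its eigenvalue is the norm. For this vector,
$$h^{-1}\sum_llp_l^2\to2\int_0^1t\cos^2(\pi t/2)\,dt=\frac12-\frac2{\pi^2},$$
as used in Section 2.4.1.

In (c), the infinite matrix $\{(1-\rho)\rho^{a+l}\}_{a,l\ge0}$ has rank one, eigenvector $(\rho^l)$ and norm $1/(1+\rho)$. Deleting its antidiagonals beyond the first $h$ changes it in norm by at most $\sum_{s>h}(1-\rho)\rho^{s-1}=\rho^h$. ∎

**Proposition 2(a).** By Theorems 2 and 3, it suffices to prove
$$\Delta(c)/2\le\|\Gamma_c\|\le\{8\Delta(c)\}^{1/2}.$$
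Pad $\Gamma_c$ with zeros, and let $C_i=\sum_{2^i\le s<2^{i+1}}c_s$. The unit vector that is constant on the first $2^{i+1}$ coordinates and zero elsewhere has quadratic form at least $C_i/2$. This gives the lower bound.

For the upper bound, take a nonnegative unit vector $p$, and put $P_i^2=\sum_{2^{i-1}<a+1<2^{i+1}}p_a^2$. Then $\sum_iP_i^2\le2$. If $2^i\le s<2^{i+1}$ and $a+l=s-1$, the larger of $a$ and $l$ lies in the range defining $P_i$. Hence $\sum_{a+l=s-1}p_ap_l\le2P_i$, and
$$p^T\Gamma_cp\le2\sum_iC_iP_i\le\Big(8\sum_iC_i^2\Big)^{1/2}\le\{8\Delta(c)\}^{1/2}.\qquad∎$$

**Proposition 2(b).** Since $\sum_lv_lz^l=(1-z)^{-1/2}$, we have $\sum_{a+l=n}v_av_l=1$ for all $n\ge0$. With $v=(v_0,\dots,v_{h-1})$, this gives $v^T\Gamma_cv=\sum_sc_s$. Every weighted average therefore has $\|\Gamma_c\|\ge1/\Lambda_h$.

For equality, solve the triangular system $\Gamma_cv=v/\Lambda_h$ for $c$. The coefficients of $(1-z)^{1/2}$ are $-v_l/(2l-1)$, so
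$$\Lambda_hc_s=-\sum_{l=0}^{h-s}\frac{v_l\,v_{s-1+l}}{2l-1}=\frac{(2h-1)\,v_{h-1}v_{h-s}}{2s-1}.$$
The last equality follows by induction on $h\ge s$, using $(2n-1)v_{n-1}=2nv_n$.

These weights are positive and sum to $v^T\Gamma_cv=1$. Since $v$ is a positive eigenvector, $\|\Gamma_c\|=1/\Lambda_h$. The statement about risk follows from the uniformity in (8). ∎

### S7 Proofs of Propositions 3 and 4

**Proposition 3.** It suffices to consider a subsequence on which $N$ times the worst-case risk is bounded. Lemma 1 with $\Omega=\sigma^2I$ shows that $F^2=\sum_{r,j}A_{rj}^2$ is $O(1/S)$.

The weights in (3) have the form $a_r=W(G_r-\bar G)g$ for some vector $g$, where $W$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$. On the control cells $j<r$, they are therefore additive: $A_{rj}=\mu_j+\nu_r$.

Put $n=\lfloor S/2\rfloor$, and normalize so that $\sum_{r>n}\nu_r=0$. Summing squares over the rectangle $j\le n<r$ gives
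$$\sum_{j\le n}\mu_j^2+\sum_{r>n}\nu_r^2\le2F^2/S.$$
For $j>n$, sum the inequality $\mu_j^2\le2A_{rj}^2+2\nu_r^2$ over $r>j$. For $r\le n$, sum $\nu_r^2\le2A_{rj}^2+2\mu_j^2$ over $j<r$. These bounds yield
$$\sum_{j<S}(S-j)\mu_j^2\le8F^2,\qquad \sum_rr\nu_r^2\le8F^2.$$
By Cauchy–Schwarz, $\eta=\sum_{j<S}|\mu_j|+\sum_r|\nu_r|$ is $O(F\sqrt{\log S})$ and tends to zero.

Now take $\Omega_{jl}=\sigma^2\cos\{\omega(j-l)\}$ for fixed $0<\omega<\pi$. Then
$$N\operatorname{Var}(\tilde\theta_W)=S\sigma^2\sum_r\Big|\sum_jA_{rj}e^{\mathrm i\omega j}\Big|^2\ge\sigma^2\Big|\sum_{r,j}A_{rj}e^{\mathrm i\omega(j-r+1)}\Big|^2.$$
Because $A\in\mathcal A$, the treated cells contribute $\sum_sc_se^{\mathrm i\omega s}$ to the last sum. Summing geometric series bounds the contribution of the control cells by $\eta/\sin(\omega/2)$. Let $S\to\infty$ and then $\omega\to0$. ∎

**Proposition 4.** Let $r_0$ be the crossover time, let $\varepsilon$ be as in S3, and let $Z_i$ be independent standard normal variables. Take
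$$U_{ij}=\varepsilon_{j-r_0+1}(\mu+\sigma Z_i),\qquad D_{ij}(r_0)=\tau\varepsilon_{j-r_0+1}Z_i,\qquad\delta_s=t\varepsilon_s,$$
with $\mu$ and $t$ unknown. The data are a function of two normal samples, with means $\mu+t$ and $\mu$ and standard deviations $\sigma+\tau$ and $\sigma$. Since $\theta=t\|c\|_1$, the minimax risk is at least
$$\|c\|_1^2\Big\{\frac{(\sigma+\tau)^2}{N_1}+\frac{\sigma^2}{N-N_1}\Big\}\ge\frac{\|c\|_1^2(2\sigma+\tau)^2}{N}.\qquad∎$$
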